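# Counting the local maxima of the Gaussian process likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

The length-scale of a Gaussian process is usually fitted by local ascent on the marginal likelihood. This function has long been known to be multimodal on some data sets, but it has not been known whether the number of modes is polynomial in the number $n$ of observations. We show that it is not. For the squared exponential kernel and the three standard Matérn kernels, and for any fixed positive signal and noise variances, there are data sets on which the likelihood has $n^{\Omega(\log n)}$ strict local maxima in the length-scale. The validation error of kernel ridge regression can have as many minima.

We also determine the smoothed number of modes, up to logarithmic factors. If the responses are polynomially bounded and carry independent noise of inverse polynomial size, then for arbitrary inputs the expected number of stationary points is $O(n^2\log^2 n)$, and $\Omega(n^2)$ local maxima can survive. The worst-case bound comes from a simulation of algebraic branching programs by likelihoods. The simulation also shows that a quasi-polynomial worst-case upper bound would separate VP from VNP.

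## 1 Introduction

Gaussian process regression is a standard tool in spatial statistics, Bayesian optimization and machine learning. Its predictions depend strongly on the length-scale of the kernel, which is normally chosen by maximizing the marginal likelihood [21]. Since the likelihood is not concave, implementations run a local method from several starting points and keep the best result.

How serious this non-concavity is has been debated since the late 1980s [18, 26]. The evidence consists of examples with a few modes, and of the practical experience that a few restarts usually suffice. To our knowledge, no bound on the growth of the number of modes was known in either direction, apart from the exponential upper bound given by Descartes' rule of signs.

**Problem formulation**: We are given distinct inputs $x_1,\dots,x_n$ in a Euclidean space and responses $y\in\mathbb R^n$. Let $K(\theta)$ be the kernel matrix, where $\theta>0$ is an inverse power of the length-scale. The signal variance is normalized to 1 and the noise variance $\nu>0$ is fixed. Up to a constant, the log marginal likelihood is
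$$\mathcal L(\theta)=-\tfrac12\,y^\top (K(\theta)+\nu I)^{-1}y-\tfrac12\log\det (K(\theta)+\nu I).$$

The derivative of this expression in $\nu$ is a rational function of degree $O(n)$, so tuning the noise variance leads to $O(n)$ stationary points. Is the number of local maxima in the length-scale also polynomial in $n$?

In this work we show that the answer is no in the worst case, and yes once the responses are slightly noisy.

### 1.1 Our results

All results hold for the four kernels in Table 1, unless stated otherwise.

**Worst-case setting**: For every $\nu>0$, the likelihood can have $n^{\Omega(\log n)}$ strict local maxima, separated by arbitrarily deep valleys (Theorem 8). This follows from a universality theorem. Take any branching program of size $s$ whose edge labels have the form $ce^{-\theta b}$. Up to an additive constant and a positive factor, its output can be approximated arbitrarily well by the likelihood of $O(s^4)$ observations (Theorem 7).

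**Smoothed setting**: Suppose the responses are independent, with bounded densities and second moments. Then the expected number of stationary points on $(0,\infty)$ is $O(n^2\log^2\Lambda)$, where $\Lambda$ is polynomial in $n$, $\nu^{\pm1}$ and these bounds (Theorem 10). There is no dependence on the dimension, diameter or separation of the inputs. The factor $n^2$ is optimal (Theorem 6).

**Limits of the results**: We do not determine the exact worst-case growth, for which our upper bound is $2^{O(n\log n)}$. Theorem 9 identifies an obstacle on each side. A quasi-polynomial upper bound would prove $\mathrm{VP}\ne\mathrm{VNP}$, and a lower bound $2^{\Omega(n)}$ for the squared exponential kernel would refute the real $\tau$-conjecture. Our worst-case data sets are high-dimensional and use real numbers of very different magnitudes, so the lower bound is in terms of $n$ and not of bit length. We do not treat joint optimization of the length-scale and the variances.

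**Key challenges**: The inverse of a kernel matrix is a sum over walks, and one would like the long walks to compute the program. But positive definiteness forces their contribution to be dominated by short closed walks, which do not oscillate. We cancel the closed walks using further observations. These have closed walks of their own, and the main task is to keep the resulting recursion polynomial in size.

In the smoothed setting, the numerator of $\mathcal L'$ is a sum of exponentially many exponentials with only $n$ random variables behind its coefficients. The inputs may also spread over arbitrarily many scales.

**Extension to validation error**: The hold-out error of kernel ridge regression can have $n^{\Omega(\log n)}$ isolated global minima, and tuning its length-scale has pseudo-dimension $\Omega(\log^2 n)$ (Theorem 11).

### 1.2 Related work

*Likelihood surfaces*: Warnes and Ripley [26] reported multimodal likelihoods for spatial covariance models. Mardia and Watkins [18] examined the role of covariances that are not twice differentiable in the range parameter. Our likelihoods are analytic. Rasmussen and Williams [21, Section 5.4] give an example with two optima, and multimodality is one motivation for integrating over hyperparameters [14]. Karvonen and Oates [10] show that maximum likelihood estimation of the length-scale can be ill-posed. Stephenson et al. [23] study when the cross-validation loss of ridge regression is quasiconvex in the penalty.

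*Complexity of one-parameter tuning*: Regularization paths can have exponentially many pieces for support vector machines [5] and the Lasso [17]. Li and Singer [15] give a polynomial bound for the Lasso in the smoothed model of Spielman and Teng [22]. Those lower bounds come from changes of an active set. Gaussian process regression has no active set, since it only solves a linear system.

*Parametric paths and real roots*: The rate $n^{\Omega(\log n)}$ originates in Carstensen's lower bound for parametric shortest paths [3], simplified and extended in [4, 19]. The connection between real roots, Newton polygons and circuit lower bounds is developed in [7, 12, 13], and Theorem 9 uses their arguments. Briquel and Bürgisser [1] prove an average-case form of the real $\tau$-conjecture with independent coefficients. Cancelling low-order terms of a perturbation series is familiar from Hamiltonian gadgets [11]. Counting random zeros by Jensen's formula goes back to Littlewood and Offord [16].

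## 2 Notation and definitions

**Definition 1 (Kernels).** We consider $k_\theta(x,x')=\varphi(\theta\|x-x'\|^\beta)$, with $\beta$ and $\varphi$ from Table 1.

| Kernel | $\beta$ | $\varphi(u)$ | $\chi(u)=-u\varphi'(u)$ | $e_a(\theta)$ | $\Pi$ |
|---|---|---|---|---|---|
| Squared exponential | 2 | $e^{-u}$ | $ue^{-u}$ | $\theta e^{-\theta a}$ | $\mathrm{span}\{1,\theta,\theta^2\}$ |
| Matérn 1/2 | 1 | $e^{-u}$ | $ue^{-u}$ | $\theta e^{-\theta a}$ | $\mathrm{span}\{1,\theta,\theta^2\}$ |
| Matérn 3/2 | 1 | $(1+u)e^{-u}$ | $u^2e^{-u}$ | $\theta^2e^{-\theta a}$ | $\mathrm{span}\{1,\theta^2\}$ |
| Matérn 5/2 | 1 | $(1+u+\frac{u^2}3)e^{-u}$ | $\frac{u^2+u^3}3e^{-u}$ | $\theta^2(1+\theta a)e^{-\theta a}$ | $\mathrm{span}\{1,\theta^2\}$ |

*Table 1: The kernels, with auxiliary objects used in the proofs. Up to a positive factor depending only on $a$, the function $e_a$ is $-\partial_t\,\varphi(\theta t^{\beta/2})$ evaluated at $t^{\beta/2}=a$.*

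Write $a_{uv}=\|x_u-x_v\|^\beta$, $R=(K+\nu I)^{-1}$ and $Q(\theta)=y^\top R(\theta)y$. The matrix $W(\theta)=-\theta K'(\theta)$ has entries $\chi(\theta a_{uv})$ and zero diagonal. The stationary points of $\mathcal L$ are the zeros of
$$F(\theta):=-2\theta\mathcal L'(\theta)=y^\top RWRy-\operatorname{tr}(RW).\tag{1}$$
We also use $\tilde F=\det(K+\nu I)^2F$, which is a polynomial of degree at most $2n$ in the entries of $K$ and $W$. The largest absolute entry of a matrix is denoted $\|\cdot\|_{\max}$.

*Problem statement*: For a given kernel and $\nu>0$, let $M(n)$ be the largest number of strict local maxima of $\mathcal L$ over data sets with at most $n$ points. We ask how $M(n)$ grows, and how the answer changes when $y$ is random.

**Definition 2 (Programs).** An *exponential branching program* is a product $P(\theta)=E_d(\theta)\cdots E_1(\theta)$. Here $E_j$ is a $w_j\times w_{j-1}$ matrix, $w_0=w_d=1$, and every entry has the form $ce^{-\theta b}$ with $b,c\in\mathbb R$. Its size is $\sum_jw_j$.

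We view a program as a layered graph with $w_j$ nodes in layer $j$. Then $P$ is the sum, over all paths from the first layer to the last, of the product of the edge labels.

**Definition 3 (Smoothed responses).** For $\kappa,B\ge1$, the vector $y$ is $(\kappa,B)$-*smoothed* if its coordinates are independent, have densities at most $\kappa$, and satisfy $\mathbb E y_i^2\le B^2$. We set $\Lambda=C_0\,n\kappa B(\nu+1/\nu)$, where $C_0$ is a large absolute constant.

**Remark 1.** Definition 3 covers the usual regression model, in which $y_i$ is a bounded function of $x_i$ plus independent Gaussian noise. The true noise variance need not equal $\nu$.

## 3 General tools for counting zeros

Our first tool supplies programs with many sign changes. It is a signed form of Carstensen's theorem [3]. A short proof along the lines of [4, 19] is included in Appendix A.

**Lemma 4.** *Let $m\ge1$, $N=2^{m^2}$ and $\theta_i=1+(i+\frac12)/N$ for $0\le i<N$. For each $k\in\{1,\dots,m^2\}$ there is a program $P_k$ of size $O(8^m)$ such that $P_k(\theta_i)$ is positive if the $k$th binary digit of $i$ is 0, and negative if it is 1.*

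Our second tool bounds the zeros of a random quadratic form that depends analytically on a parameter. The bound grows only logarithmically when the coefficients vary a lot, and it tends to zero when they are nearly constant.

**Lemma 5.** *Let $y$ be $(\kappa,B)$-smoothed and let $f(z)=y^\top A(z)y-b(z)$, with $A$ and $b$ holomorphic near the disc $|z-\theta|\le2r$. Suppose $b(\theta)$ is real, $A(\theta)$ is real symmetric, and $\alpha:=\|A(\theta)\|_{\max}>0$. Suppose that on the disc, $b$ and each entry of $A$ stay within $\eta\alpha$ of their values at $\theta$. Then the expected number of zeros of $f$ in $|z-\theta|\le r$ is at most $8\Phi(\eta)$, where*
$$\Phi(\eta)=\log\big(1+\Lambda^3\eta^{1/5}\big).$$

*Proof.* We first show that for $0<\epsilon\le1$,
$$\Pr\big(|f(\theta)|\le\epsilon\alpha\big)\le(8\kappa^2+4B^2)\,\epsilon^{1/3}.\tag{2}$$
A real univariate quadratic whose leading coefficient has absolute value at least $\alpha/2$ lies in $[-\epsilon\alpha,\epsilon\alpha]$ on a set of length at most $4\sqrt\epsilon$. If some $|A_{uu}(\theta)|\ge\alpha/2$, conditioning on the other coordinates bounds the probability by $4\kappa\sqrt\epsilon$.

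Otherwise $|A_{uv}(\theta)|=\alpha$ for some $u\ne v$. Fix $y_u-y_v$ and the remaining coordinates. Then $f(\theta)$ is a quadratic in $y_v$ whose leading coefficient has absolute value at least $\alpha$. So the part of the event with $|y_u-y_v|\le\epsilon^{-1/6}$ has probability at most $\kappa^2\cdot2\epsilon^{-1/6}\cdot4\sqrt\epsilon$. The rest has probability at most $4B^2\epsilon^{1/3}$ by Markov's inequality. This proves (2).

Let $V=\alpha(1+\|y\|_1^2)/|f(\theta)|$. For $t\ge1$, the event $V>t$ requires $1+\|y\|_1^2>t^{1/4}$ or $|f(\theta)|<\alpha t^{-3/4}$. Hence $\Pr(V>t)\le\Lambda^2t^{-1/4}$, and so $\mathbb EV^{1/5}\le\Lambda^3$.

On the larger disc, $|f(z)|\le(1+\eta V)|f(\theta)|$. By Jensen's formula, the number of zeros in the smaller disc is at most
$$\log_2(1+\eta V)\le5\log_2\big(1+(\eta V)^{1/5}\big).$$
Take expectations and use the concavity of the logarithm. ∎

## 4 Local maxima of the marginal likelihood

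We begin with a simple example in which each pair of inputs acts on its own. We then treat the worst-case and smoothed settings in Sections 4.2 and 4.3.

### 4.1 Quadratically many maxima can survive noise

**Theorem 6.** *For every even $n\ge4$ and $\nu>0$, there are $n$ inputs and $\bar y\in\{\pm1\}^n$ such that $\mathcal L$ has at least $n^2/8-O(n)$ strict local maxima whenever $\|y-\bar y\|_\infty\le1/(4n^2)$.*

*Proof.* Let half the entries of $\bar y$ be $+1$. Each sign occurs as $\bar y_u\bar y_v$ for at least $J=n(n-2)/4$ pairs. Group 1 consists of one positive pair. For $2\le j\le J$, group $j$ consists of two pairs of sign $(-1)^{j+1}$. The remaining pairs form group $J+1$. Set $b_{uv}=\rho^j$ on group $j$, and $\theta_j=\rho^{-j-1/2}$. As $\rho\to\infty$,
$$\sum_{u<v}\bar y_u\bar y_ve^{-\theta_jb_{uv}}\to(-1)^{j+1}\qquad(1\le j\le J).$$
Replacing $\bar y$ by $y$ changes the sum by at most $3/8$. Fix $\rho$ so large that the perturbed sums alternate in sign and have absolute value at least $1/2$.

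For large $D$, a perturbed regular simplex realizes $a_{uv}=D+b_{uv}$. As $D\to\infty$ we have $R\to I/(1+\nu)$, so by (1)
$$\frac{F(\theta_j)}{\chi(\theta_jD)}\to\frac{2}{(1+\nu)^2}\sum_{u<v}y_uy_ve^{-\theta_jb_{uv}},$$
uniformly in $y$. For large $D$, the derivative $\mathcal L'$ therefore changes sign at least $J-1$ times. The resulting maxima are strict because $\mathcal L$ is analytic and non-constant. ∎

### 4.2 Worst-case setting

A sum over pairs cannot produce more than $O(n^2)$ sign changes. To go further we use long walks between inputs.

**Theorem 7.** *Fix a kernel, $\nu>0$, a compact interval $\mathcal I\subset(0,\infty)$ and $\epsilon>0$. For every program $P$ of size $s$, there are a data set with $O(s^4)$ points, a constant $c$ and a function $g\ge1/\epsilon$ such that*
$$|\mathcal L(\theta)-c-g(\theta)P(\theta)|\le\epsilon\,g(\theta)\qquad\text{for all }\theta\in\mathcal I.$$
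*The constant in $O(s^4)$ is absolute.*

*Proof Sketch.* Represent each node of the program by two nearby inputs that are mirror images of each other. On antisymmetric vectors, two such pairs interact through a multiple of $e_a(\theta)$. The multiple is set by the inner product of their displacements, and it can be exactly zero.

Let $p_j(u)$ be the value computed at node $u$ of layer $j$. We shrink the displacements one layer at a time. In the limit this realizes any multiple of $e_a\,p_j(u)p_j(u')$, together with unwanted multiples of the squares $p_i(v)^2$ for $i\le j$.

A square from layer $i$ expands into products from layer $i-1$, so shallower copies of the same construction cancel it. The unwanted terms lie in one fixed linear space. They can therefore be added up before they are cancelled, and the costs of the layers add instead of multiplying. Finally, scaling $y$ makes the determinant negligible. The full proof is in Appendix B. ∎

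**Theorem 8.** *For each kernel and every $\nu>0$, $M(n)\ge n^{\Omega(\log n)}$. The maxima can be placed in $(1,2)$ and separated by valleys of any prescribed depth.*

*Proof.* Take the program $P$ of Lemma 4 for the least significant digit. Its sign alternates along $\theta_0,\dots,\theta_{N-1}$. Apply Theorem 7 with $\mathcal I=[1,2]$ and $\epsilon<\frac12\min_i|P(\theta_i)|$. The numbers $\mathcal L(\theta_i)-c$ alternate in sign and have absolute value at least $|P(\theta_i)|/(2\epsilon)$, which is as large as we like.

There is a strict local maximum between any two consecutive negative values. This gives at least $2^{m^2-1}-1$ maxima from $O(2^{12m})$ points. ∎

We now turn to the gap above Theorem 8. Koiran's *real $\tau$-conjecture* [12] concerns nonzero real univariate polynomials that are sums of $k$ products of $m$ polynomials, each with at most $t$ monomials. It asserts that they have $(k+m+t)^{O(1)}$ real roots.

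**Theorem 9.** *For each kernel and every $\nu>0$:*

1. *$M(n)\le2^{O(n\log n)}$.*
2. *If $M(n)\le\exp((\log n)^{O(1)})$, then $\mathrm{VP}\ne\mathrm{VNP}$ over $\mathbb R$.*
3. *For the squared exponential kernel, the real $\tau$-conjecture implies $M(n)\le2^{O(\sqrt n\log n)}$.*

*Proof.* (1) The function $\tilde F$ is a sum of at most $n^{4n}$ terms $\pi_a(\theta)e^{-\theta a}$, where each $\pi_a$ is a polynomial of degree at most $6n$. Such a sum vanishes identically or has fewer than $\sum_a(1+\deg\pi_a)$ real zeros [20, Part V, Problem 75].

(2) The polynomials $h_r=\sum_{\xi\in\{0,1\}^r}\prod_{i\le j}X_{ij}^{\xi_i\xi_j}$ form a family in VNP. If $\mathrm{VP}=\mathrm{VNP}$, they have formulas of size $r^{O(\log r)}$ [2, 8]. They then have layered branching programs of size $r^{O(\log r)}$ whose labels are variables or constants [25].

For $k=\sum_{i=0}^{r-1}2^i\xi_i$, the expression $4k\theta-2k^2$ is a linear combination of the $\xi_i\xi_j$ with coefficients affine in $\theta$. Substituting suitable labels $ce^{-\theta b}$ for the variables therefore gives a program for
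$$\sum_{k=0}^{2^r-1}(-1)^ke^{4k\theta-2k^2}=e^{2\theta^2}\sum_{k=0}^{2^r-1}(-1)^ke^{-2(k-\theta)^2}.$$
Its sign alternates along $\theta=1,\dots,2^r-1$, because $2\sum_{j\ge1}e^{-2j^2}<1$. Theorem 7 gives $M(r^{O(\log r)})\ge2^{r-1}-2$, which contradicts the assumed bound.

(3) Small perturbations do not decrease the number of strict maxima, so we may take rational inputs. The entries of $K$ are then integer powers of $e^{-\theta/q}$ for some integer $q$. The function $\tilde F/\theta$ is a polynomial of degree at most $2n$ in these entries, and it has circuits of size $n^{O(1)}$. Tavenas [24] shows that any such polynomial has a $\Sigma\Pi\Sigma\Pi$ circuit of size $2^{O(\sqrt n\log n)}$. This circuit is a sum of products of sparse polynomials in $e^{-\theta/q}$, so the conjecture applies. ∎

### 4.3 Smoothed setting

The cancellations in Theorem 7 need finely tuned responses. Noise destroys them, whatever the inputs are.

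**Theorem 10.** *For any $n\ge2$ distinct inputs and any $(\kappa,B)$-smoothed $y$, the expected number of stationary points of $\mathcal L$ in $(0,\infty)$ is $O(n^2\log^2\Lambda)$.*

The uniform distribution on the cube of Theorem 6 has $\kappa=2n^2$ and $B\le2$. So for fixed $\nu$ and polynomially bounded $\kappa$ and $B$, the theorem is tight up to a factor $O(\log^2n)$.

*Proof Sketch.* A minimum spanning tree shows that $K(\theta)$ changes appreciably on only $O(n\log\Lambda)$ dyadic ranges of $\theta$. On each of them, Lemma 5 applied to $\tilde F$ gives $O(n\log\Lambda)$ expected zeros.

Elsewhere $R$ is nearly constant, and zeros are likely only where the direction of $W$ turns. We divide $W$ by its dominant exponential or power and charge each turn to a pair of inputs. A pair is charged $O(\log^2\Lambda)$ in total. The full proof is in Appendix C. ∎

## 5 Extension to validation error

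Kernel ridge regression predicts $f_\theta(x)=\sum_uk_\theta(x,x_u)(R(\theta)y)_u$. An *instance* is a training set of at most $n$ points together with a validation pair $(x,y^*)$, and its loss is $(f_\theta(x)-y^*)^2$.

The *pseudo-dimension* of these losses is the largest number of instances, each with a threshold, on which varying $\theta$ realizes every pattern of losses above and below the thresholds. It is the standard complexity measure for learning a parameter from sample instances [6]. When $\nu$ is tuned, the loss is a rational function of degree $O(n)$ and the pseudo-dimension is $O(\log n)$. For the length-scale it is strictly larger.

**Theorem 11.** *For each kernel and every $\nu>0$, there are instances with responses in $\{0,\pm1\}$ whose loss has $n^{\Omega(\log n)}$ isolated global minima in $\theta$. The pseudo-dimension of the losses indexed by $\theta$ is $\Omega(\log^2n)$.*

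*Proof.* By Lemma 15 in Appendix B, each program $P_k$ of Lemma 4 yields a training set of size $O(8^m)$ and a point $x$ such that, for all $i$, $f_{\theta_i}(x)$ has the sign of $P_k(\theta_i)$ and absolute value below 1.

For the first claim, use the least significant digit and $y^*=0$. The loss is analytic, is not identically zero, and vanishes between any two consecutive $\theta_i$.

For the second claim, use all $m^2$ programs, with $y^*=1$ and threshold 1. The loss of instance $k$ at $\theta_i$ is below 1 exactly when the $k$th digit of $i$ is 0. All $2^{m^2}$ patterns occur. ∎

## References

[1] I. Briquel and P. Bürgisser. The real tau-conjecture is true on average. *Random Structures & Algorithms*, 2020.

[2] P. Bürgisser. *Completeness and Reduction in Algebraic Complexity Theory*. Springer, 2000.

[3] P. Carstensen. *The complexity of some problems in parametric linear and combinatorial programming*. PhD thesis, University of Michigan, 1983.

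[4] K. Gajjar and J. Radhakrishnan. Parametric shortest paths in planar graphs. *FOCS*, 2019.

[5] B. Gärtner, M. Jaggi and C. Maria. An exponential lower bound on the complexity of regularization paths. *Journal of Computational Geometry*, 2012.

[6] R. Gupta and T. Roughgarden. A PAC approach to application-specific algorithm selection. *SIAM Journal on Computing*, 2017.

[7] P. Hrubeš and A. Yehudayoff. Shadows of Newton polytopes. *CCC*, 2021.

[8] L. Hyafil. On the parallel evaluation of multivariate polynomials. *SIAM Journal on Computing*, 1979.

[9] R. Horn and C. Johnson. *Matrix Analysis*, second edition. Cambridge University Press, 2013.

[10] T. Karvonen and C. Oates. Maximum likelihood estimation in Gaussian process regression is ill-posed. *JMLR*, 2023.

[11] J. Kempe, A. Kitaev and O. Regev. The complexity of the local Hamiltonian problem. *SIAM Journal on Computing*, 2006.

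[12] P. Koiran. Shallow circuits with high-powered inputs. *Innovations in Computer Science*, 2011.

[13] P. Koiran, N. Portier, S. Tavenas and S. Thomassé. A $\tau$-conjecture for Newton polygons. *Foundations of Computational Mathematics*, 2015.

[14] V. Lalchand, W. Bruinsma, D. Burt and C. Rasmussen. Sparse Gaussian process hyperparameters: optimize or integrate? arXiv:2211.02476, 2022.

[15] Y. Li and Y. Singer. The well tempered Lasso. arXiv:1806.03190, 2018.

[16] J. Littlewood and A. Offord. On the number of real roots of a random algebraic equation. *Journal of the London Mathematical Society*, 1938.

[17] J. Mairal and B. Yu. Complexity analysis of the Lasso regularization path. *ICML*, 2012.

[18] K. Mardia and A. Watkins. On multimodality of the likelihood in the spatial linear model. *Biometrika*, 1989.

[19] K. Mulmuley and P. Shah. A lower bound for the shortest path problem. *Journal of Computer and System Sciences*, 2001.

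[20] G. Pólya and G. Szegő. *Problems and Theorems in Analysis II*. Springer, 1976.

[21] C. Rasmussen and C. Williams. *Gaussian Processes for Machine Learning*. MIT Press, 2006.

[22] D. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 2004.

[23] W. Stephenson, Z. Frangella, M. Udell and T. Broderick. Can we globally optimize cross-validation loss? Quasiconvexity in ridge regression. *NeurIPS*, 2021.

[24] S. Tavenas. Improved bounds for reduction to depth 4 and depth 3. *Information and Computation*, 2015.

[25] L. Valiant. Completeness classes in algebra. *STOC*, 1979.

[26] J. Warnes and B. Ripley. Problems with likelihood estimation of covariance functions of spatial Gaussian processes. *Biometrika*, 1987.

# Appendix

## A Programs with many sign changes

Let $q=2^m$ and $\mathcal T=\{(i+\frac12)/q^m:0\le i<q^m\}$. For $\lambda\in\mathcal T$, let $r_t(\lambda)$ be its $t$th base-$q$ digit, and let $\lambda_t=\sum_{j\le t}r_j(\lambda)q^{-j}$.

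A *stage* with $w$ inputs has an edge $u\to u+r$ for every $0\le u<w$ and $0\le r<q$. Each edge has a cost that is affine in $\lambda$, and each stage has a *level* in $\{1,\dots,m\}$. A *chain* is a concatenation of stages. The *$\lambda$-path* from an input chooses $r=r_t(\lambda)$ in every stage of level $t$.

**Lemma 12.** *For all $0\le t\le m$, $w\ge1$, slopes $\tau\in\mathbb R$ and gaps $\Delta>0$, there is a chain with $w$ inputs and $2^t-1$ stages, containing all levels $1,\dots,t$, with the following property. For each $\lambda\in\mathcal T$ and input $u$, the $\lambda$-path from $u$ costs $c(\lambda)+\tau u\lambda_t$, where $c$ does not depend on $u$. Every other path from $u$ to the last layer costs at least $\Delta$ more.*

*Proof.* For $t=0$ take the empty chain. For $t\ge1$ we concatenate a first chain for $t-1$, a middle stage of level $t$, and a second chain for $t-1$. The middle stage has $w'=w+(2^{t-1}-1)(q-1)$ inputs. Put $H=2q^m(\Delta+|\tau|w')$. Give the second chain slope $H$ and gap $\Delta$, and give the middle edge $v\to v+r$ the cost
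$$\tau vrq^{-t}+H\big(q^{-t}r(r+1)/2-r\lambda\big).$$

Taking this edge and then the $\lambda$-path costs $c_2(\lambda)+Hv\lambda_{t-1}+\tau vrq^{-t}+H\psi(r)$, where
$$\psi(r)=q^{-t}r(r+1)/2-r(\lambda-\lambda_{t-1}).$$
The increment $\psi(r)-\psi(r-1)$ equals $\lambda_{t-1}+rq^{-t}-\lambda$. It is at most $-q^{-m}/2$ for $r\le r_t(\lambda)$, and at least $q^{-m}/2$ otherwise. By the choice of $H$, the $\lambda$-path from $v$ beats every other path from $v$ by at least $\Delta$. Its cost has the form
$$c_3(\lambda)+v\big(H\lambda_{t-1}+\tau r_t(\lambda)q^{-t}\big),$$
which varies with $v$ by at most $w'(H+|\tau|)$.

Give the first chain slope $\tau-H$ and gap $\Delta+w'(H+|\tau|)$. Any deviation in the first chain then also costs at least $\Delta$ overall. Along the $\lambda$-path, $v-u$ depends only on $\lambda$. So the coefficient of $u$ in the total cost is
$$(\tau-H)\lambda_{t-1}+H\lambda_{t-1}+\tau r_t(\lambda)q^{-t}=\tau\lambda_t.\qquad∎$$

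*Proof of Lemma 4.* Apply Lemma 12 with $t=m$, $w=1$, $\tau=0$, and $e^\Delta$ larger than the number of paths. Label each edge by $e^{-\text{cost}}$ with $\lambda=\theta-1$, and join the last layer to a sink by edges labeled 1. This is a program with $O(2^m)$ layers of width $O(4^m)$.

At each $\theta_i$, the $\lambda$-path outweighs all other paths together. The $k$th binary digit of $i$ is a fixed bit of some $r_t(\lambda)$. In one stage of level $t$, negate the labels of the edges whose $r$ has that bit equal to 1. ∎

## B Simulating programs by likelihoods

Throughout this appendix, limits and error terms are uniform on $\mathcal I$, and closures are taken in $C(\mathcal I)$.

### B.1 Realizable functions

Let $\mathcal Q_n$ be the closure of the set of functions $c+Q(\theta)$, where $c\in\mathbb R$ and $Q$ comes from a data set with at most $n$ points.

**Lemma 13.**

(a) *$\mathcal Q_n$ is closed under nonnegative scaling, and $\mathcal Q_n+\mathcal Q_{n'}\subseteq\mathcal Q_{n+n'}$.*

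(b) *$\Pi\subseteq\mathcal Q_4$.*

(c) *For $\pi\in\Pi$ and $a',a''>0$, the function $\pi e_{a'}e_{a''}$ is a limit of linear combinations of six functions $e_a$ with $a\to a'+a''$.*

*Proof.* (a) For the first claim, scale $y$. For the second, place the two data sets in a common space and translate one of them to infinity.

(b) Two points with $a_{12}=a$ and $y=(1,\pm1)/\sqrt2$ give $Q=f_\pm(\theta a)$, where $f_\pm(u)=1/(1+\nu\pm\varphi(u))$. The leading non-constant Taylor terms of $f_+$ and $f_-$ have opposite signs. Rescaling and letting $a\to0$ puts all multiples of $\theta^2$ in $\mathcal Q_2$ for Matérn 3/2 and 5/2. It puts all multiples of $\theta$ in $\mathcal Q_2$ when $\varphi(u)=e^{-u}$.

In the latter case, the coefficients of $u^2$ in $f_+$ and $f_-$ are
$$-\frac{\nu}{2(2+\nu)^3}<0\qquad\text{and}\qquad\frac1{2\nu^2}+\frac1{\nu^3}>0.$$
Scale the one with the desired sign by a multiple of $a^{-2}$, correct the linear term using $\mathcal Q_2$, and let $a\to0$.

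(c) Let $a=a'+a''$. For the first three kernels, $\partial_a^ke_a=(-\theta)^ke_a$, and $\pi e_{a'}e_{a''}/e_a$ is a polynomial of degree at most 4.

For Matérn 5/2, $\partial_ae_a=-a\theta^4e^{-\theta a}$. So the derivatives of orders $1,\dots,5$ span all products of $\theta^4e^{-\theta a}$ with polynomials of degree at most 4.

In every case, $\pi e_{a'}e_{a''}$ is a linear combination of $\partial_a^ke_a$ for $0\le k\le5$. Replace these derivatives by finite differences on $a,a+\eta,\dots,a+5\eta$ and let $\eta\to0$. ∎

### B.2 Placing the program in space

Add to $P$ a separate path from the source, with one node in each of the layers $1,\dots,d$ and all labels equal to 1. This at most doubles the size, which we still call $s$.

Write the labels as $c_{vu}e^{-\theta b_{vu}}$, and let $b^*=\max|b_{vu}|$. For a large number $D$, set $D_j=2^{-j}D$. Give an edge $u\to v$ into layer $j$ the *length* $a_{vu}=D_j+b_{vu}$, and let $\tilde E_j$ have entries $c_{vu}e_{a_{vu}}(\theta)$. Define $p_0=1$ and $p_j=\tilde E_jp_{j-1}$. Since $e_{D_j+b}/e_{D_j}\to e^{-\theta b}$ as $D\to\infty$, we have
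$$p_d=g_0\cdot(P_D,\,1)^\top,\qquad g_0=\prod_{j=1}^de_{D_j}>0,\qquad P_D\to P.\tag{3}$$

A *truncation* is specified by a layer $0\le j\le d$, two nodes $u,u'$ in it (possibly equal), and a number $a$ with $|a-D_j|\le2b^*+1$. It consists of layers $0,\dots,j-1$ and a last layer of two nodes. These two nodes copy $u$ and $u'$ with their incoming edges, and they are joined by an edge of length $a$.

We claim that for large $D$, the nodes of every truncation can be placed at affinely independent points so that the $\beta$th power of the distance along each edge is its length.

First suppose all $b_{vu}=0$ and $a=D_j$. Start with a regular simplex of side $D_j^{1/\beta}$. For each $1\le i\le j$, add a coordinate equal to $(D_i^{2/\beta}-D_j^{2/\beta})^{1/2}$ on layers $i,\dots,j$ and to 0 on earlier layers. This configuration has the required lengths.

Squared distances come from an affinely independent configuration exactly when the associated Gram matrix is positive definite, which is an open condition. In general the lengths differ from the special case by relative errors $O(1/D)$, so the claim follows.

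Fix $D$ so large that the claim holds and $|P_D-P|\le\epsilon/3$.

### B.3 The mirror construction

Define the linear space
$$U_j=\operatorname{span}\{\pi\,p_i(v)^2:\ \pi\in\Pi,\ i\le j,\ v\text{ in layer }i\}.$$

**Lemma 14.** *For every truncation $(j,u,u',a)$, all real multiples of $e_a\,p_j(u)p_j(u')$ lie in the closure $\mathcal Z$ of $\mathcal Q_{2s+2}+U_j$.*

*Proof.* Let $S$ be the matrix of squared distances of the placed truncation, and let $G$ be a small positive definite matrix indexed by its nodes. Choose vectors $h_v$ with $\langle h_v,h_{v'}\rangle=G_{vv'}/2$. By openness, there are points $z_v$ with
$$\|z_v-z_{v'}\|^2=S_{vv'}-(G_{vv}+G_{v'v'})/2\qquad(v\ne v').$$
The inputs are $x_v^\pm=(z_v,\pm h_v)$, and there are at most $2s+2$ of them. For $v\ne v'$, the squared distance between inputs is $S_{vv'}-G_{vv'}$ for equal signs and $S_{vv'}+G_{vv'}$ for opposite signs. Also $\|x_v^+-x_v^-\|^2=2G_{vv}$.

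The kernel matrix commutes with the swap of signs, so it preserves the antisymmetric vectors. In their natural orthonormal basis it acts by a positive semidefinite matrix $A$. Writing $k(t)=\varphi(\theta t^{\beta/2})$, we have
$$A_{vv}=1-k(2G_{vv}),$$
$$A_{vv'}=k(S_{vv'}-G_{vv'})-k(S_{vv'}+G_{vv'})=\gamma_{vv'}G_{vv'}\,e_{a_{vv'}}(\theta)+O(|G_{vv'}|^3),\tag{4}$$
where $a_{vv'}=S_{vv'}^{\beta/2}$ and $\gamma_{vv'}>0$ does not depend on $\theta$. In particular, $A_{vv'}=0$ exactly when we set $G_{vv'}=0$.

Choose $G$ in terms of small parameters $\delta_0,\dots,\delta_j>0$:

- $G_{vv}=\delta_i$ on layer $i$.
- $G_{v'v}=\rho\,c_{v'v}\sqrt{\delta_i\delta_{i+1}}/\gamma_{v'v}$ on an edge from layer $i$ to layer $i+1$.
- $G_{vv'}=\pm\rho\,\delta_j/\gamma_{vv'}$ on the edge within the last layer, with either sign.
- All other entries are zero.

Fix $\rho>0$ so small that the matrix $G_{vv'}/\sqrt{G_{vv}G_{v'v'}}$ is strictly diagonally dominant. The inputs then exist whenever all $\delta_i$ are below some fixed threshold. The matrix $A$ is block tridiagonal, and its restriction to layers $i,\dots,j$ depends only on $\delta_i,\dots,\delta_j$.

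Let $\alpha_\delta=1-\varphi(\theta(2\delta)^{\beta/2})$. For each kernel, Taylor expansion gives
$$(\nu+\alpha_\delta)^{-1}=\pi_\delta+o(\delta)\quad\text{with }\pi_\delta\in\Pi.$$

For the rest of this proof, $\tilde E_j$ and $p_j$ are restricted to the rows $u,u'$. Let $R_i$ be the layer-$i$ diagonal block of the inverse of the restriction of $\nu I+A$ to layers $i,\dots,j$. For $i<j$, the Schur complement formula [9] gives
$$R_i=\big((\nu+\alpha_{\delta_i})I-A_{i,i+1}R_{i+1}A_{i+1,i}\big)^{-1}.$$
Let $\delta_i\to0$ with $\delta_{i+1},\dots,\delta_j$ fixed. By (4),
$$R_i=\pi_{\delta_i}I+\nu^{-2}\rho^2\delta_i\delta_{i+1}\,\tilde E_{i+1}^\top R_{i+1}\tilde E_{i+1}+o(\delta_i).$$
The functions $T_i=p_i^\top R_ip_i$ therefore satisfy
$$T_{i+1}=\lim_{\delta_i\to0}\frac{\nu^2}{\rho^2\delta_i\delta_{i+1}}\big(T_i-\pi_{\delta_i}\|p_i\|^2\big).\tag{5}$$

Since $p_0$ is constant, $T_0$ is the function $Q$ of our inputs for an antisymmetric response vector. So $T_0\in\mathcal Z$. The set $\mathcal Z$ is closed, and it is invariant under positive scaling and under adding elements of $U_j$. By (5) and induction on $i$, we get $T_i\in\mathcal Z$ for all small $\delta_i,\dots,\delta_j$.

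Finally, inverting the last $2\times2$ block gives
$$T_j=\pi_{\delta_j}\|p_j\|^2\mp2\nu^{-2}\rho\,\delta_j\,e_a\,p_j(u)p_j(u')+o(\delta_j).$$
Subtract the first term, divide by $\delta_j$ and let $\delta_j\to0$. Both signs are available, so the lemma follows. ∎

### B.4 Proof of Theorem 7

We show by induction that $U_j\subseteq\mathcal Q_{n_j}$, where
$$n_0=4,\qquad n_{j+1}=n_j+6w_{j+1}w_j^2(2s+2).$$
The case $j=0$ is Lemma 13(b).

Modulo $U_j$, an element of $U_{j+1}$ is a sum over the nodes $v$ of layer $j+1$ of terms
$$\pi_v\,p_{j+1}(v)^2=\sum_{u,u'}c_{vu}c_{vu'}\,\pi_v\,e_{a_{vu}}e_{a_{vu'}}\,p_j(u)p_j(u').$$
Since $2D_{j+1}=D_j$, we have $|a_{vu}+a_{vu'}-D_j|\le2b^*$. By Lemma 13(c), the whole sum is a limit of sums of $6w_{j+1}w_j^2$ functions covered by Lemma 14.

Because $U_j$ is a linear space, Lemma 13(a) shows that each such sum lies in the closure of $\mathcal Q_{n_{j+1}-n_j}+U_j$. Hence so does all of $U_{j+1}$. By the induction hypothesis, this closure is contained in $\mathcal Q_{n_{j+1}}$. This completes the induction, and $n_d=O(s^4)$.

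Now apply Lemma 14 to the two nodes of layer $d$, with $a=D_d$. By (3), the function $-g_1P_D$ lies in $\mathcal Q_{n_d+2s+2}$, where $g_1=e_{D_d}g_0^2$ is bounded away from zero on $\mathcal I$. So some data set with $O(s^4)$ points satisfies
$$|Q-c'+g_1P|\le\tfrac{2\epsilon}3\,g_1$$
for a constant $c'$. Multiply its responses by $t$, and set $g=t^2g_1/2$ and $c=-t^2c'/2$. Then
$$|\mathcal L-c-gP|\le\tfrac{2\epsilon}3\,g+\tfrac12|\log\det(K+\nu I)|.$$
The last term is bounded on $\mathcal I$ and does not depend on $t$. Taking $t$ large proves the theorem. ∎

### B.5 Predictions

Predictions are linear in $y$, so they need no cancellation.

**Lemma 15.** *Let $P$ be a program of size $s$ that does not vanish on a finite set $\Theta\subset(0,\infty)$. There are at most $2s$ training points with responses in $\{0,\pm1\}$, and a point $x$, such that for all $\theta\in\Theta$, $f_\theta(x)$ has the sign of $P(\theta)$ and absolute value below 1.*

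*Proof.* Place the nodes of $P$ as in Section B.2, without the extra path or the final edge. Take $D$ so large that $P_D$ has the sign of $P$ on $\Theta$. Apply the mirror construction with all $\delta_i=\delta$.

Train on layers $0,\dots,d-1$, with responses $+1,-1$ on the source pair and 0 elsewhere. Let $x$ be the $+$ copy of the sink. With $A'$ the restriction of $A$ to the training layers,
$$f_\theta(x)=A_{d,d-1}\big[(\nu I+A')^{-1}\big]_{d-1,0}.$$
The diagonal of $\nu I+A'$ tends to $\nu$ as $\delta\to0$. By (4), the block from layer $i-1$ to layer $i$ is $\rho\delta\tilde E_i+o(\delta)$. Expanding the inverse in the off-diagonal blocks, the leading contribution comes from walks that only move forward. Thus
$$f_\theta(x)=(-1)^{d-1}(\rho\delta/\nu)^d\,\big(g_0P_D+o(1)\big).$$
Take $\delta$ small, and negate the responses if $d$ is even. ∎

## C Smoothed setting

We prove Theorem 10 by counting the zeros of $F$.

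On the disc $\mathbb D_\theta=\{|z-\theta|\le\theta/2\}$ we have $\operatorname{Re}z\ge|z|/3$, so all entries of $K(z)$ and $W(z)$ are $O(1)$. For real $\theta$, the bound $\|K+\nu I\|\le n+\nu$ gives
$$\|RWR\|_{\max}\ge\Lambda^{-3}\|W\|_{\max}.\tag{6}$$
Call $\theta$ *active* if $\Lambda^{-5}\le\theta a_{uv}\le20\log\Lambda$ for some pair $u\ne v$, and *passive* otherwise.

### C.1 Active parameters

Take a minimum spanning tree of the inputs. The distance between two inputs lies between $\ell$ and $n\ell$, where $\ell$ is the longest edge on the tree path joining them. So every $a_{uv}$ is within a factor $n^2$ of one of $n-1$ numbers. The active set is therefore covered by $O(n\log\Lambda)$ intervals $[\theta,5\theta/4]$ with $\theta$ active.

On each interval, apply Lemma 5 with $r=\theta/4$ to the entire function $\tilde F$. Its coefficients, as a polynomial in $y$, are at most $\Lambda^{O(n)}$ on $\mathbb D_\theta$.

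Since $\theta$ is active, $\|W(\theta)\|_{\max}\ge\Lambda^{-O(1)}$. Together with (6) and $\det(K+\nu I)\ge\nu^n$, this gives $\alpha\ge\Lambda^{-O(n)}$. So $\eta\le\Lambda^{O(n)}$, and each interval contains $O(n\log\Lambda)$ zeros in expectation. The total is $O(n^2\log^2\Lambda)$.

### C.2 Passive parameters

Let $J$ be the closure in $(0,\infty)$ of a component of the passive set. Throughout $J$, each pair is either *near*, with $\theta a_{uv}\le\Lambda^{-5}$, or *far*, with $\theta a_{uv}\ge20\log\Lambda$. Split $W=W_{\mathrm n}+W_{\mathrm f}$ accordingly. Let $a_{\mathrm n}$ be the largest near value of $a_{uv}$, and $a_{\mathrm f}$ the smallest far value. If one kind of pair is absent, omit all terms that refer to it. Define
$$\mathcal B=\{a_{\mathrm n},a_{\mathrm f}\}\cup\{a_{uv}-a_{\mathrm f}:\ a_{\mathrm f}<a_{uv}<2a_{\mathrm f}\},\qquad \omega(\theta)=\sum_{b\in\mathcal B}\min\Big\{\theta b,\frac1{\theta b}\Big\}.$$

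*Normalization.* By Table 1, $\chi(u)=cu^i(1+O(|u|))$ for small $|u|$, and $\chi(u)=cu^je^{-u}(1+O(1/|u|))$ for large $|u|$. Here $c\in\{1,\frac13\}$, $j\le3$ and $j-i\in\{0,1\}$. Put
$$g_{\mathrm n}(z)=(za_{\mathrm n})^i,\qquad g_{\mathrm f}(z)=(za_{\mathrm f})^je^{-za_{\mathrm f}}.$$
For $\theta\in J$ and $z\in\mathbb D_\theta$, a near pair with value $a$ satisfies
$$\varphi(za)=1+O(\theta a_{\mathrm n}),\qquad \frac{\chi(za)}{g_{\mathrm n}(z)}=c\Big(\frac a{a_{\mathrm n}}\Big)^i+O(\theta a_{\mathrm n}),$$
and a far pair satisfies
$$\varphi(za)=O(e^{-\theta a_{\mathrm f}/4}),\qquad \frac{\chi(za)}{g_{\mathrm f}(z)}=c\Big(\frac a{a_{\mathrm f}}\Big)^je^{-z(a-a_{\mathrm f})}\Big(1+O\Big(\frac1{\theta a_{\mathrm f}}\Big)\Big).$$
If $a\ge2a_{\mathrm f}$, the last expression is $O(1/(\theta a_{\mathrm f}))$. Otherwise, with $b=a-a_{\mathrm f}$, the factor $e^{-zb}$ is both $1+O(\theta b)$ and $O(1/(\theta b))$.

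Thus each entry of $K$, $W_{\mathrm n}/g_{\mathrm n}$ and $W_{\mathrm f}/g_{\mathrm f}$ is bounded, and stays within $O(\omega(\theta))$ of a constant, on $\mathbb D_\theta$. By the Schwarz lemma, for $r\le\theta/8$ it varies by $O(\omega(\theta)r/\theta)$ on $|z-\theta|\le2r$.

Moreover, $\|K(z)-K(\theta)\|=O(n\Lambda^{-5})\le\nu/2$ on $\mathbb D_\theta$. So $R$ is holomorphic there, and
$$\|R(z)-R(\theta)\|\le2\nu^{-2}\|K(z)-K(\theta)\|.$$

*The crossover.* Suppose both kinds of pair are present. The derivative of $\log(g_{\mathrm f}/g_{\mathrm n})$ is $(j-i)/z-a_{\mathrm f}$. It is at most $-3a_{\mathrm f}/4$ on $J$, and has modulus at most $2a_{\mathrm f}$ on $\mathbb D_\theta$. Let $\theta^*$ minimize $|\log(g_{\mathrm f}/g_{\mathrm n})|$ over $J$. Then for $\theta\in J$,
$$|\log(g_{\mathrm f}(\theta)/g_{\mathrm n}(\theta))|\ge\tfrac34a_{\mathrm f}|\theta-\theta^*|.$$
Set
$$t(\theta)=|\theta-\theta^*|+1/a_{\mathrm f},\qquad r(\theta)=\tfrac18\min\{\theta,\,t(\theta)\}.$$
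Let $g$ be whichever of $g_{\mathrm n},g_{\mathrm f}$ is larger at $\theta$. On $|z-\theta|\le2r(\theta)$, the logarithm of their ratio moves by at most $(a_{\mathrm f}|\theta-\theta^*|+1)/2$. So on this disc, the other function divided by $g$ is $O(e^{-a_{\mathrm f}|\theta-\theta^*|/4})$.

If only one kind of pair is present, let $g$ be the corresponding function, take $r(\theta)=\theta/8$, and omit all terms involving $\theta^*$.

In either case, the pair attaining $a_{\mathrm n}$ or $a_{\mathrm f}$ shows that $\|W(\theta)/g(\theta)\|_{\max}\ge1/4$. By (1), (6) and the estimates above, Lemma 5 applies to $F/g$ with radius $r(\theta)$ and
$$\eta(\theta)=\Lambda^{O(1)}\Big(e^{-a_{\mathrm f}|\theta-\theta^*|/4}+\frac{r(\theta)}\theta\,\omega(\theta)\Big).\tag{7}$$

*Summation.* Cover $J$ by intervals $[\theta_k,\theta_{k+1}]$ with $\theta_k\in J$ and $\theta_{k+1}=\theta_k+r(\theta_k)$. If $J$ reaches down to 0, the sequence is geometric and extends infinitely to the left. The expected number of zeros in $J$ is at most $8\sum_k\Phi(\eta(\theta_k))$.

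The function $\Phi$ is concave and vanishes at 0, so it is subadditive. For any fixed $\varrho\in(0,1)$, it also satisfies
$$\sum_{l\ge0}\Phi(\Lambda^{O(1)}\varrho^l)=O(\log^2\Lambda).\tag{8}$$
We bound the contributions to (7) separately.

1. Since $\theta\ge1/a_{\mathrm f}$ on $J$, consecutive $\theta_k$ are at least $1/(8a_{\mathrm f})$ apart. By (8), the exponential term contributes $O(\log^2\Lambda)$.

2. If $\theta_k\notin[\theta^*/2,2\theta^*]$, then $r(\theta_k)\ge\theta_k/16$. These points grow geometrically. By (8), each summand of $\omega$ contributes $O(\log^2\Lambda)$ over them.

3. If $\theta_k\in[\theta^*/2,2\theta^*]$, then $t(\theta_k)\le2\theta_k$, and hence $r(\theta_k)\ge t(\theta_k)/16$. Each dyadic range of $t$ therefore contains $O(1)$ of these points. Also $\omega\le\Lambda^2$ and $r/\theta\le t/(4\theta^*)\le1$. By (8), the second term of (7) contributes $O(\log^2\Lambda)$ over them.

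So $J$ contains $O(|\mathcal B|\log^2\Lambda)$ zeros in expectation.

It remains to sum over components. Between two passive components, some pair changes from near to far. The value $a_{\mathrm f}$ of the later component is therefore at most the value $a_{\mathrm n}$ of the earlier one, which is less than half of the earlier $a_{\mathrm f}$. Hence the nonempty sets $\{uv:a_{\mathrm f}\le a_{uv}<2a_{\mathrm f}\}$ are disjoint across components. Only one component has no far pair, so $\sum_J|\mathcal B|=O(n^2)$.

The passive set thus contains $O(n^2\log^2\Lambda)$ zeros in expectation. Together with Section C.1, this proves Theorem 10. ∎
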